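# Minimax Limits for Estimation of the Connectivity Matrix in Multi-layer Block Models with Heterogeneous and Scale-Free Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Guo and Yang (2024) proved a central limit theorem for a spectral estimator of the scaled connectivity matrices of a multi-layer degree-corrected block model. We ask how accurately these matrices can be estimated by any method. We assume a fixed number of communities with comparable degree sequences, and a well-conditioned sum of squared connectivity matrices. For every degree sequence, we prove lower bounds for estimating one layer and for comparing two layers. The bounds depend on a core of high-degree nodes, which may contain a vanishing fraction of the edges.

We also construct an estimator that adapts to the degrees, provided that the number of layers $L$ and the number of core edges per layer diverge and a logarithmic condition holds. It matches the lower bound for every degree sequence whose average total degree exceeds a constant, and for scale-free sequences with exponent $2<\beta<3$. In the latter case, with sparsity $\rho$ and sufficiently many nodes, the minimax error is of order $\rho^{1/2}(L\rho)^{-(\beta-2)/(3-\beta)}$, whereas the leading noise term of the spectral estimator stays of order $\rho^{1/2}$. The estimator uses exhaustive search in general. It has a polynomial-time version when the sum of the connectivity matrices is well conditioned.

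## 1 Introduction

A multi-layer network records several kinds of relations on one set of nodes. In the multi-layer degree-corrected stochastic block model (multi-layer DCSBM), the communities and the degree parameters are common to all layers. Layer $l$ is then described by a $K\times K$ scaled connectivity matrix $M_l$, and comparing layers amounts to comparing these matrices.

Arroyo et al. (2021) and Zheng and Tang (2022) derived normal limits for estimators $\hat U^\top A_l\hat U$, where $A_l$ is the adjacency matrix and $\hat U$ estimates a delocalized common eigenspace $U$. Su, Guo and Yang (2024) took $\hat U$ from the method of Lei and Lin (2023), and extended the theory to rank-deficient layers and degree correction. Liu, Xu and Zhang (2026) and Xie and Huang (2026) developed debiased inference for analogous matrices in latent space models.

Less is known about lower bounds. Those of Agterberg (2026) concern the common subspace under homoskedastic noise, and those of Lei, Zhang and Zhu (2023) concern community recovery. Under severe degree heterogeneity, Ke and Wang (2022) found optimal rates for memberships. The closest lower bound for a connectivity matrix is due to Jiang and Fan (2024). It treats a single mixed-membership network in which every expected degree is much larger than $\log n$. For a single heavy-tailed Chung–Lu graph, Papamichalis and Ruane (2026) noted that a scalar weight can be estimated faster than a projection coefficient. None of these works determines how much the degrees and the other layers allow one to learn about $M_l$.

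This paper makes three contributions. First, we prove a non-asymptotic lower bound for every degree sequence. In the worst case, discarding the edges outside a high-degree core costs only a constant factor in the information that a layer carries about its own connectivity. Second, we give a degree-adaptive estimator, a centred normal limit and a test of equality of two layers. When the average total degree exceeds a constant, the resulting minimax rate shows that the covariance of Su et al. has the optimal order exactly when $\|\psi\|_1\|\psi\|_3^3\asymp\|\psi\|_2^4$, where $\psi$ is the vector of degree parameters. Third, we find the minimax rate for scale-free degrees with exponent $2<\beta<3$. The upper bounds require the growth conditions of Theorem 2.

Section 2 presents the model and the estimator. Section 3 gives the general bounds, Section 4 treats scale-free networks, and Section 5 concludes. Proofs are in the Appendix.

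## 2 Methodology

*Notation:* For a nonnegative vector $x$, let $x_{(1)}\ge x_{(2)}\ge\cdots$ be its ordered entries. Put $\|x\|_{(m)}=\sum_{i\le m}x_{(i)}$ and $x(\mathcal S)=\sum_{i\in\mathcal S}x_i$. The $i$th row of an $n\times K$ matrix $Y$, viewed as a column, is $Y_i$. We write $\mathbb O(K)$ for the orthogonal group, and "whp" for "with probability tending to one".

### 2.1 Multi-layer DCSBMs

Node $i\in[n]$ has a label $g_i\in[K]$ and a degree parameter $\psi_i\in(0,1]$. The maximum of $\psi$ over each community $\mathcal G_k=\{i:g_i=k\}$ is one. Let $\rho\in(0,1]$, and let $B_1,\dots,B_L\in[0,1]^{K\times K}$ be symmetric. The adjacency matrices are symmetric with zero diagonal, and independently for $i<j$ and $l\in[L]$,
$$A_{l,ij}\sim{\rm Bernoulli}(\theta_i\theta_jB_{l,g_ig_j}),\qquad \theta=\rho^{1/2}\psi .$$
Let $\Theta$ be the membership matrix, $X={\rm diag}(\theta)\Theta$ and $\Omega=X^\top X$. Then
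$$Q_l:=XB_lX^\top=UM_lU^\top,\qquad U=X\Omega^{-1/2},\qquad M_l=\Omega^{1/2}B_l\Omega^{1/2}.$$
This $M_l$ is the scaled connectivity matrix of Su et al. We write $S_p=\sum_i\theta_i^p$, so that $\|M_l\|_F\le S_2$.

### 2.2 Estimation of the scaled connectivity matrices

The statistic $U^\top A_lU$ weights an edge in proportion to $\theta_i\theta_j$, so a few edges can dominate it. We instead count edges within a core with equal weights. For any label matrix $W$,
$$W^\top Q_lW=\Gamma^\top M_l\Gamma,\qquad \Gamma=U^\top W.$$
Errors in $W$ are therefore harmless if $\Gamma$ is well conditioned and accurately estimated.

Set aside the layer $l$ of interest, or the two layers to be compared. Assign every other layer independently and uniformly to one of four groups $\mathcal L_1,\dots,\mathcal L_4$. Let $\eta\in(0,1)$ and $a_1>0$ be tuning constants.

**Step 1 (core and hubs).** Let $d=\sum_{h\in\mathcal L_1}A_h\mathbf 1$ and $\hat\theta=d/(L\|d\|_1)^{1/2}$. Let $\hat m$ be the largest $m\in[n]$ with $L\|\hat\theta\|_{(m)}^2\ge a_1m$, and put $T=\|\hat\theta\|_{(\hat m)}$. Define
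$$\mathcal C=\{i:\hat\theta_i\ge\eta T/\hat m\},\qquad \mathcal H=\{i:LT\hat\theta_i\ge a_1\log n\}.$$
Set $w_i=1/\hat\theta_i$ on $\mathcal C$ and $w_i=0$ elsewhere.

**Step 2 (rough labels).** For a family $E=(E_h)_{h\in\mathcal L_2}$ of $\mathcal C\times\mathcal C$ matrices, let
$$\|E\|_\square=\max_{x,y\in[-1,1]^{\mathcal C}}\sum_h|x^\top E_hy|.$$
Minimize $\|A-Q'\|_\square$ over $Q'_{h,ij}=\theta_i'\theta_j'B'_{h,g_i'g_j'}$, where $\theta'$ and the symmetric $B'_h$ have entries in $[0,1]$ and $g'\in[K]^{\mathcal C}$. Put $W_{ik}=1\{i\in\mathcal C,\ g'_i=k\}$.

**Step 3 (unmixing).** Let $Y=(LT^3)^{-1}\sum_{h\in\mathcal L_3}A_hWW^\top A_hW$, and define $Y'$ in the same way from $\mathcal L_4$. Put $N_k=\sum_iw_iW_{ik}Y_iY_i'^\top$ and $N=\sum_kN_k$. Let the $k$th column of $R$ be the unit eigenvector of $N_kN^{-1}$ for its eigenvalue of largest modulus, signed to have positive sum. Set $\hat X_i=R^{-1}Y_i$, $\hat H=\hat X^\top W$ and $\hat g_i=\arg\max_k\hat X_{ik}$.

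**Step 4 (scaling).** Let $D=\sum_{h\in\mathcal L_4}A_h\mathbf 1$ and $\hat b=\hat H^{-\top}W^\top D$. Let $\hat\Omega$ be diagonal with
$$\hat\Omega_{kk}=\hat b_k^{-1}\sum_{i\notin\mathcal H}\hat X_{ik}D_i+\hat b_k^{-2}\sum_{i\in\mathcal H:\,\hat g_i=k}D_i(D_i-1).$$
With $\hat\Gamma=\hat\Omega^{-1/2}\hat H$, the estimator is
$$\hat M_l=\hat\Gamma^{-\top}W^\top A_lW\hat\Gamma^{-1}.\tag{1}$$
Any output that is not well defined is set to zero.

**Remark 1.** Step 3 adapts the multi-view method of moments (Anandkumar, Hsu and Kakade, 2012). Step 2 is the only expensive step. The low-degree bound of Lei, Zhang and Zhu (2023) suggests that it has no efficient substitute over our whole parameter range.

## 3 Lower bounds and asymptotic properties

Fix $K\ge2$ and $0<c_0\le1/(32K)$. Let $\phi_k$ agree with $\psi$ on $\mathcal G_k$ and vanish elsewhere.

**Assumption 1.** $\|\phi_k\|_{(m)}\ge c_0\|\psi\|_{(m)}$ for all $k\in[K]$ and $m\in[n]$.

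Summation by parts and Hölder's inequality give $\|\phi_k\|_p\ge c_0\|\psi\|_p$ for $p\ge1$. Assumption 1 thus strengthens Assumption E1 of Su et al. It does not restrict how heterogeneous $\psi$ is.

**Assumption 2.** $\lambda_{\min}(\sum_hB_h^2)\ge c_0L$.

This is their Assumption 2, and it permits rank-deficient layers.

Our bounds involve two measures of the weight of the core. With $m$ ranging over $\{0,\dots,n\}$, define
$$\overline T=\min\Big\{\|\theta\|_{(m)}:L\sum_{i>m}\theta_{(i)}^2\le1\Big\},\qquad \underline T_a=\max\big\{\|\theta\|_{(m)}:L\|\theta\|_{(m)}^2\ge am\big\}.$$
The first is the weight of high-degree nodes whose removal leaves a subcritical union of layers. The second is the largest weight of a set whose internal average degree, summed over layers, is at least of order $a$. Put
$$r(t)=\frac{S_2}{t}+\Big(\frac{S_3}{LS_1}\Big)^{1/2},\qquad r(0)=\infty .$$

Let $\psi^\circ\in(0,1]^n$ be any nonincreasing vector whose first $K$ entries equal one. Let $\mathcal P(\psi^\circ)$ consist of the models that satisfy Assumptions 1 and 2 and have $\psi_i^\circ\le\psi_i\le2\psi_i^\circ$ for all $i$. In statements about this class, the quantities above are evaluated at $\psi^\circ$.

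**Theorem 1.** *Let $L\ge4$ and $l\ne l'$. There is a constant $c>0$, depending only on $K$, such that the following hold for all $n$, $\rho$ and $\psi^\circ$.*

*(a) Every estimator $\tilde M$ satisfies*
$$\sup_{\mathcal P(\psi^\circ)}\mathbb P\Big(\min_{Z\in\mathbb O(K)}\|Z\tilde MZ^\top-M_l\|_F\ge c\min\{S_2,r(\overline T)\}\Big)\ge\frac38 .$$

*(b) For every test of $M_l=M_{l'}$ against $\|M_l-M_{l'}\|_F\ge cS_2/\max\{1,\overline T\}$, the two worst-case error probabilities over $\mathcal P(\psi^\circ)$ sum to at least $3/4$.*

**Remark 2.** If $U$ were known, the block counts $\Theta^\top A_l\Theta$ would estimate $M_l$ with error $O_P(S_2/S_1)$. Theorem 1 replaces the number of edges in a layer, of order $S_1^2$, by $\overline T^2$. Its proof uses the information-percolation idea of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). They bound the information about labels. We apply such a bound edge by edge to control the information about a parameter.

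To compare two layers, let $e^l_{st}$ be the number of edges of layer $l$ between classes $s$ and $t$ of $W$. With $0/0=0$, put
$$\chi=\sum_{s\le t}\frac{(e^l_{st}-e^{l'}_{st})^2}{e^l_{st}+e^{l'}_{st}}.$$

**Theorem 2.** *There are constants $\eta,a_1,a$, depending only on $K$ and $c_0$, with the following property. Consider any sequence of models that satisfies Assumptions 1 and 2 and*
$$L\to\infty,\qquad \underline T_a\to\infty,\qquad \log n=O(L^2S_2).\tag{2}$$

*(a) For a random permutation matrix $\Pi$, we have $\|\hat M_l-\Pi M_l\Pi^\top\|_F=O_P(r(\underline T_a))$.*

*(b) Suppose also that $\rho\to0$, $\log n=o(L^2S_2)$, $\{S_3/(LS_1)\}^{1/2}=o(S_2/\overline T)$, and that the entries of $B_l$ are bounded away from zero. Then*
$$\left(\frac{[\hat\Gamma^\top(\hat M_l-\Pi M_l\Pi^\top)\hat\Gamma]_{st}}{\{(1+1\{s=t\})(W^\top A_lW)_{st}\}^{1/2}}\right)_{s\le t}\to_d\mathcal N(\mathbf 0,\mathbf I).$$

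*(c) For fixed $\alpha\in(0,1)$, the test that rejects $M_l=M_{l'}$ when $\chi>K(K+1)/(2\alpha)$ has level at most $\alpha$. Its power tends to one if $\|M_l-M_{l'}\|_F\,\underline T_a/S_2\to\infty$.*

*If the smallest singular value of $\sum_hB_h$ is at least $c_0L$, then (a)–(c) also hold with Step 2 replaced by the polynomial-time procedure of Lemma 3.*

Since $\underline T_a$ is monotone in $\psi$, part (a) holds uniformly over $\mathcal P(\psi^\circ)$. When the two theorems agree up to constants, we call their common order the minimax rate. If $LS_1^2\ge an$, then $\underline T_a=S_1\ge\overline T$, which gives the following result.

**Corollary 1.** *Suppose that (2) holds and $L\rho\|\psi^\circ\|_1^2\ge an$. The minimax rate over $\mathcal P(\psi^\circ)$ is*
$$r(S_1)=\rho^{1/2}\left\{\frac{\|\psi^\circ\|_2^2}{\|\psi^\circ\|_1}+\Big(\frac{\|\psi^\circ\|_3^3}{L\|\psi^\circ\|_1}\Big)^{1/2}\right\}.$$

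**Remark 3.** The covariance $\Sigma^l$ of Su et al. is that of $U^\top(A_l-\mathbb EA_l)U$. For $s\ne t$ and $B_{l,st}$ bounded away from $0$ and $1$, the $(s,t)$ entry has standard deviation of order $S_3/S_2$. With $\kappa=S_1S_3/S_2^2\ge1$,
$$r(S_1)=\{\kappa^{-1}+(L\kappa)^{-1/2}\}\,S_3/S_2 .$$
In the setting of Corollary 1, their covariance therefore has the optimal order if and only if $\kappa$ is bounded.

The loss can be polynomial under their own assumptions. Take $n^{2/3}$ nodes with $\psi_i=1$ and the rest with $\psi_i=n^{-1/6}$, both kinds evenly divided among the communities. Let $\rho=n^{-1/2}$, $L=n$ and $B_h=(\mathbf 1\mathbf 1^\top+I)/4$. Their Theorem 2 applies, and (1) improves on its standard deviation by a factor of order $n^{1/6}$.

**Remark 4.** For irregular sparse sequences, $\underline T_a$ and $\overline T$ can differ in order, and we do not determine the minimax rate. The gap is at most a logarithmic factor in the number of layers. Indeed, let $m$ attain $\underline T_a$ with $L'\ge a(1+\log n)L$ layers. For $i>m$ we have $\theta_{(i)}^2\le\|\theta\|_{(i)}^2/i^2<a/(L'i)$, so $L\sum_{i>m}\theta_{(i)}^2\le1$. Hence $\underline T_a$ for $L'$ layers is at least $\overline T$ for $L$ layers.

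## 4 Application to scale-free networks

Degrees following a power law with exponent $\beta$ correspond to $\psi_i^\circ=\lceil i/K\rceil^{-1/(\beta-1)}$. For $2<\beta<3$, the two bounds match even when the average total degree tends to zero.

**Corollary 2.** *Fix $2<\beta<3$, and put*
$$t_*=\rho^{1/2}\min\Big\{(L\rho)^{\frac{\beta-2}{3-\beta}},\ n^{\frac{\beta-2}{\beta-1}}\Big\}.$$

*(a) If $L\ge4$ and $t_*=O(1)$, no estimator has error $o_P(S_2)$ uniformly over $\mathcal P(\psi^\circ)$.*

*(b) If $t_*\to\infty$ and $\log n=O(L^2\rho)$, the minimax rate is*
$$\rho^{1/2}\Big\{(L\rho)^{-\frac{\beta-2}{3-\beta}}+n^{-\frac{\beta-2}{\beta-1}}+L^{-1/2}n^{-\frac{\beta-2}{2(\beta-1)}}\Big\},$$
*and the minimax separation for testing $M_l=M_{l'}$ is of order $\rho/t_*$.*

**Remark 5.** Take $\beta=5/2$, constant $\rho$ and $(\log n)^{1/2}\le L\le n^{1/3}$. The minimax error for a single layer is then of order $1/L$, although the other layers have unrelated connectivity matrices. They help by enlarging the set of nodes that can be labelled. In contrast, $S_3/S_2\asymp1$, so the noise in $U^\top A_lU$ does not vanish even with the true $U$. Here $\|\psi\|_2$ is bounded, far below the range $\|\psi\|_2\gg n^{1/4}$ discussed by Su et al. Exponents with denominator $3-\beta$ are familiar from percolation on scale-free graphs (Cohen, ben-Avraham and Havlin, 2002).

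## 5 Conclusion

Under degree heterogeneity, the spectral covariance can be improved by a polynomial factor, and the weight of the core limits the improvement. Several questions remain open: the gap in Remark 4, the optimal constants, upper bounds for bounded $L$, and the best polynomial-time rate when the layers cancel in $\sum_hB_h$. The estimator was designed to show that the lower bound is attained, and we have not studied its finite-sample behaviour.

## Appendix

### A.1 Technical lemmas

Assume the conditions of Theorem 2. Constants $c,C,C_1,\dots$ depend only on $K$ and $c_0$, and in particular not on $a_1$. We take $a_1$ large relative to them. Constants in $O_P(\cdot)$ may depend on $a_1$.

We have $n\ge S_1\ge\underline T_a\to\infty$, and $LS_2\ge a$ by Cauchy–Schwarz. By Chebyshev's inequality, whp $\sum_{h\in\mathcal L_j}B_h^2\succeq(c_0L/5)I$ for each $j$. We condition on such a split.

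Let $b^{(j)}=(LS_1)^{-1}\sum_{h\in\mathcal L_j}B_hX^\top\mathbf 1$. Its entries lie in $[c,1]$, because $\sum_tB_{h,kt}\ge(B_h^2)_{kk}$ and $\theta(\mathcal G_t)\ge c_0S_1$. The expected degree of node $i$ in $\mathcal L_j$ is
$$LS_1\theta_i\,b^{(j)}_{g_i}\{1+O(\rho^{1/2}/S_1)\}.\tag{A1}$$

**Lemma 1.** *For a suitable $\eta$, all large $a_1$, and a suitable $a=a(a_1)$, the following hold whp.*

*(i) $c\underline T_a\le T\le C\overline T$, $|\mathcal C|\le CLT^2/a_1$, and $cT\le\theta(\mathcal C\cap\mathcal G_k)\le CT$ for all $k$.*

*(ii) For all $k$ and all $\mathcal S\subseteq\mathcal C$,*
$$\sum_{i\in\mathcal G_k}w_i\theta_i^2\ge cT,\qquad\sum_{i\in\mathcal S}w_i\theta_i^2\le C\theta(\mathcal S)+\frac{CT}{a_1},\qquad\sum_iw_i^2\theta_i^2\le CLT^2 .$$

*(iii) $LT\theta_i\ge ca_1\log n$ on $\mathcal H$, and $LT\theta_i\le Ca_1\log n$ off $\mathcal H$.*

*Moreover, $\sum_iw_i^2\theta_i^3=O_P(T)$.*

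*Proof.* Put $\mu=\mathbb Ed$ and $\tilde\theta=\mu/(L\|d\|_1)^{1/2}$. By (A1), $\|\mu\|_1\asymp LS_1^2$ and $\max_i\mu_i=o(\|\mu\|_1)$. Chebyshev's inequality and Lemma 5 give $\|d\|_1/\|\mu\|_1\to1$ in probability and $\|d-\mu\|_2^2\le2\|\mu\|_1$ whp. Hence whp, for some $C_1\ge1$,
$$C_1^{-1}\theta_i\le\tilde\theta_i\le C_1\theta_i,\qquad\|\hat\theta-\tilde\theta\|_2\le2L^{-1/2}.\tag{A2}$$
In particular, $|\hat\theta(\mathcal S)-\tilde\theta(\mathcal S)|\le2(|\mathcal S|/L)^{1/2}$ for every $\mathcal S$. Take $\eta=c_0/(8C_1^2)$ and $a=4C_1^2a_1$.

(i) If $m_0$ attains $\underline T_a$, then
$$\|\hat\theta\|_{(m_0)}\ge\underline T_a/C_1-2\underline T_a/\sqrt a\ge\underline T_a/(2C_1)\ge(a_1m_0/L)^{1/2}.$$
So $\hat m$ exists and $T\ge\underline T_a/(2C_1)$. Since $(\hat m/L)^{1/2}\le T/\sqrt{a_1}$, (A2) and Cauchy–Schwarz give
$$T/(2C_1)\le\|\theta\|_{(\hat m)}\le\overline T+T/\sqrt{a_1}.$$
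Thus $T\le C\overline T\le CS_1$.

If $|\mathcal C|>\hat m$, the maximality of $\hat m$ gives
$$|\mathcal C|\eta T/\hat m\le\hat\theta(\mathcal C)<(a_1|\mathcal C|/L)^{1/2}\le T(|\mathcal C|/\hat m)^{1/2}.$$
In all cases, therefore, $|\mathcal C|\le\hat m/\eta^2$ and $\hat\theta(\mathcal C)\le T/\eta$. With (A2), this proves the upper bounds.

By Assumption 1, $\mathcal G_k$ contains a set $\mathcal S$ with $|\mathcal S|\le\hat m$ and $\tilde\theta(\mathcal S)\ge c_0T/(2C_1^2)=4\eta T$. Also $\tilde\theta(\mathcal S\setminus\mathcal C)\le\eta T+2T/\sqrt{a_1}\le2\eta T$. The lower bound follows.

(ii) The first sum is at least $\theta(\mathcal C\cap\mathcal G_k)^2/\hat\theta(\mathcal C)\ge cT$. Let $\mathcal B=\{i:d_i<\mu_i/2\}$. Off $\mathcal B$, we have $w_i\theta_i\le2C_1$. On $\mathcal B$, use $w_i\le LT/(\eta a_1)$ together with $\sum_{\mathcal B}\theta_i^2\le C/L$, which follows from (A2). This gives the other two bounds.

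For the final assertion of the lemma, Chernoff's bound yields
$$\mathbb E\sum_{i\in\mathcal B}\theta_i^3\le\sum_i\theta_i^3e^{-\mu_i/8}\le C\sum_i\theta_i^3/\mu_i^2\le C/(L^2S_1).$$
Hence $\sum_iw_i^2\theta_i^3\le CT+O_P(T^2/S_1)=O_P(T)$.

(iii) By Bernstein's inequality, whp $\mu_i/2-C\log n\le d_i\le2\mu_i+C\log n$ for all $i$. Multiply by $LT/(L\|d\|_1)^{1/2}\le C$ and use (A2). ∎

Put $\zeta=a_1^{-1/2}+T^{-1}$ and $H=X^\top W$.

**Lemma 2.** *After a permutation of the labels, whp $\theta(\{i\in\mathcal C:g_i'\ne g_i\})\le C\zeta T$. Consequently, the singular values of $H$ lie in $[cT,CT]$.*

*Proof.* Condition on $\mathcal L_1$ and restrict all matrices to $\mathcal C$. The norm $\|A-\mathbb EA\|_\square$ is the maximum of $\sum_hs_hx^\top(A_h-\mathbb EA_h)y$ over at most $2^u$ choices of sign vectors $s,x,y$, where $u=2|\mathcal C|+L\le C\zeta^2LT^2$. Each sum has independent terms bounded by $2$, and variance at most $CLT^2$. By Bernstein's inequality, whp the maximum is at most $C\{(LT^2u)^{1/2}+u\}$. The diagonals of the $Q_h$ add at most $CLT$. Therefore
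$$\|Q'-Q\|_\square\le2\|A-Q\|_\square\le C\zeta LT^2.\tag{A3}$$

Let $\Delta=X^\top\Theta\succeq cTI$ and $J_h=B_h(\sum_{h'\in\mathcal L_2}B_{h'}\Delta B_{h'})^{-1}$. The entries of $J_h$ are $O(1/(LT))$, and $\sum_hQ_h\Theta J_h=X$. On the other hand, the $(i,s)$ entry of $\sum_hQ'_h\Theta J_h$ equals $\theta_i'J_{g_i's}$ for some $K\times K$ matrix $J$. By (A3),
$$\sum_{i\in\mathcal C}\sum_s|X_{is}-\theta_i'J_{g_i's}|\le C\zeta T .$$
Let $\pi(k)$ maximize $|J_{ks}|$ over $s$. If $g_i'=k$ and $g_i\ne\pi(k)$, then row $i$ contributes at least $\theta_i-\theta_i'|J_{kg_i}|+\theta_i'|J_{k\pi(k)}|\ge\theta_i$. Such nodes therefore have total weight at most $C\zeta T$. Every community has weight at least $cT$ in $\mathcal C$, so $\pi$ is onto and hence a permutation. ∎

The next procedure uses Grothendieck's inequality in the manner of Guédon and Vershynin (2016).

**Lemma 3.** *If the smallest singular value of $\sum_hB_h$ is at least $c_0L$, labels with the property in Lemma 2 can be computed in polynomial time.*

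*Proof.* Work on $\mathcal C$. Let $\bar A=L^{-1}\sum_{\mathcal L_2}A_h$ and $\bar B=L^{-1}\sum_{\mathcal L_2}B_h$. Whp over the split, $\bar B$ has smallest singular value at least $c$. By (A1) and (A2), there are $\lambda_k\asymp1$ with $\sum_{\mathcal C}|\hat\theta_i-\lambda_{g_i}\theta_i|\le C\zeta T$. Put $P={\rm diag}(\hat\theta)$ and $V^*_{ij}=\bar B_{g_ig_j}/(\lambda_{g_i}\lambda_{g_j})$. The bound on $A-Q$ in (A3) gives $\|\bar A-PV^*P\|_\square\le C\zeta T^2$.

Let $\mathcal V$ be the convex set of matrices $(\langle u_i,v_j\rangle)$ with $\|u_i\|_2,\|v_j\|_2\le C_2$, where $C_2$ is large enough that $V^*\in\mathcal V$. Put $\|E\|_{\mathcal V}=\max_{V\in\mathcal V}\langle E,V\rangle$. By semidefinite programming, find $\hat V\in\mathcal V$ minimizing $\|\bar A-P\hat VP\|_{\mathcal V}$ up to an additive error of one. Lemma 6 gives
$$\sum_{i,j}\hat\theta_i\hat\theta_j(\hat V-V^*)_{ij}^2\le2\|P(\hat V-V^*)P\|_{\mathcal V}\le C\zeta T^2 .$$

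Measure rows in the norm $(\sum_j\hat\theta_jx_j^2)^{1/2}$. Choose $K$ rows of $\hat V$ as centres so as to minimize the $\hat\theta$-weighted sum of squared distances to the nearest centre, and label the nodes accordingly. The cost is at most $C\zeta T^2$, as one sees by choosing the most accurate row in each community.

Distinct rows of $V^*$ are at squared distance at least $cT$. Map each centre to its nearest row of $V^*$. A node whose centre is mapped to the wrong row has its true row at squared distance at least $cT/4$ from that centre. Such nodes have $\hat\theta$-weight, and hence $\theta$-weight, at most $C\zeta T$. Conclude as in Lemma 2. ∎

From now on, condition on $\mathcal L_1$ and $\mathcal L_2$ and on the conclusions above, and rename the communities so that the permutation is the identity. Define
$$\varepsilon=\frac1T\Big\{\rho^{1/2}+\frac1T+\frac1{\sqrt L}+\Big(\frac{\log n}{L^2S_2}\Big)^{1/2}\Big\},\qquad F=\frac1{LT^3}\sum_{h\in\mathcal L_3}H^\top B_hHH^\top B_h,$$
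and define $F'$ likewise from $\mathcal L_4$. Then $\varepsilon=O(1/T)$. Both $F$ and $F'$ have nonnegative entries. Their singular values lie in $[c,C]$, since $HH^\top\succeq cT^2I$.

**Lemma 4.** *(i) For fixed $v\in\mathbb R^n$, put $V_1=\sum_i|v_i|\theta_i$ and $V_2=\sum_iv_i^2\theta_i$. Then*
$$\mathbb E\|Y^\top v-FX^\top v\|_2^2\le C\{\varepsilon^2V_1^2+V_2/(LT)\}.$$
*The same holds with $(Y,F)$ replaced by $(Y',F')$ or by $(D/(LS_1),b^{(4)\top})$.*

*(ii) Let $(\tilde Y,\tilde F)$ be either of the last two pairs. For fixed $v\ge0$,*
$$\mathbb E\|Y^\top{\rm diag}(v)\tilde Y-FX^\top{\rm diag}(v)X\tilde F^\top\|_F^2\le C\Big\{\varepsilon^2\Big(\sum_iv_i\theta_i^2\Big)^2+\frac{\sum_iv_i^2\theta_i^3}{LT}+\frac{\sum_iv_i^2\theta_i^2}{(LT)^2}\Big\}.$$

*(iii) Fix $c_1>0$. If $a_1$ is large enough, then $\mathbb P(\|Y_i-FX_i\|_2>c_1\theta_i)=O(\varepsilon)$ uniformly over $i\in\mathcal H$.*

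*Proof.* (i) Write $G_h=W^\top A_hW$ and $y_h=W^\top A_hv$, and let a bar denote centring. Then $LT^3Y^\top v=\sum_hG_hy_h$, and
$$G_hy_h=(\mathbb EG_h)(\mathbb Ey_h)+(\mathbb EG_h)\bar y_h+\bar G_h\mathbb Ey_h+\bar G_h\bar y_h.\tag{A4}$$
Each entry of $G_h$ is a linear form in independent edges, with coefficients in $[0,2]$ and with mean and variance $O(T^2)$. The $t$th entry of $y_h$ has coefficients $W_{it}v_j+W_{jt}v_i$, mean $O(TV_1)$ and variance $O(TV_2)$. Accounting for the zero diagonal,
$$\mathbb EG_h=H^\top B_hH+O(\rho^{1/2}T),\qquad\mathbb Ey_h=H^\top B_hX^\top v+O(\rho^{1/2}V_1).$$
For centred linear forms $\xi,\xi'$ with coefficients $u_e,u_e'$ in independent Bernoulli$(q_e)$ variables,
$$|\mathbb E\xi\xi'|\le\sum_e|u_eu_e'|q_e,\qquad\mathbb E\xi^2\xi'^2\le3\,\mathbb E\xi^2\,\mathbb E\xi'^2+\sum_eu_e^2u_e'^2q_e .$$
So $\bar G_h\bar y_h$ has mean $O(TV_1)$ and second moment $O(T^3V_2)$.

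Sum (A4) over the independent layers and divide by $LT^3$. The four terms contribute, in order:

- $FX^\top v+O(\rho^{1/2}V_1/T)$;
- a centred term of variance $O(V_2/(LT))$;
- a centred term of variance $O(V_1^2/(LT^2))$;
- a term of mean $O(V_1/T^2)$ and variance $O(V_2/(LT^3))$.

This proves the claim for $Y$ and $Y'$. For $D$, use (A1), ${\rm Var}(v^\top D)\le2LS_1V_2$ and $T\le CS_1$.

(ii) The matrix $\tilde Y$ is nonnegative and independent of $Y$. Condition on it and apply (i) to the vectors $(v_i\tilde Y_{it})_i$. To average the result, note that (i) for $\tilde Y$ gives
$$\mathbb E\tilde Y_{it}^2\le C\Big(\theta_i^2+\frac{\theta_i}{LT}\Big),\qquad\mathbb E\Big(\sum_iv_i\theta_i\tilde Y_{it}\Big)^2\le C\Big(\sum_iv_i\theta_i^2\Big)^2+\frac{C\sum_iv_i^2\theta_i^3}{LT}.$$
This bounds the error in replacing $Y^\top$ by $FX^\top$. The error in then replacing $\tilde Y$ by $X\tilde F^\top$ is bounded by (i) with the vectors $(v_iX_{is})_i$.

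(iii) Take $v$ to be the $i$th coordinate vector. The second term above is then a sum of independent variables bounded by $C/(LT)$, with variance $O(\theta_i/(LT))$. By Bernstein's inequality and Lemma 1(iii), its norm exceeds $c_1\theta_i/2$ with probability $O(n^{-2})$. The remaining error has second moment $O(\theta_i^2(\varepsilon^2+T^{-2}))$, since $LT\theta_i\ge1$. Apply Chebyshev's inequality and $n^{-2}\le CT^{-2}\le C\varepsilon$. ∎

### A.2 Main proofs

#### Proof of Theorem 1

Write $\psi=\psi^\circ$. We compare pairs of mixtures on each of which ${\rm tr}\,M_l=\sum_i\theta_i^2B_{l,g_ig_i}$ is constant. If their Kullback–Leibler divergence is at most $1/8$, their total variation distance is at most $1/4$. Any estimator then misses the trace by at least half the gap, with probability at least $3/8$ under one of them. The loss in (a) is at least $K^{-1/2}|{\rm tr}\,\tilde M-{\rm tr}\,M_l|$.

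**Labels.** Cut $[n]$ into consecutive blocks of $K$ nodes, the last possibly shorter. Label each block either $(1,2,3,\dots)$ or $(2,1,3,\dots)$. Set $\psi_i=0$ for $i>n$. By monotonicity,
$$K\|\phi_k\|_{(m)}\ge K\sum_{j\le m}\psi_{jK}\ge\|\psi\|_{(m)}-(K-1).$$
As $\|\phi_k\|_{(m)}\ge1$, every such labelling satisfies Assumption 1.

Let $m$ attain $\overline T$. Blocks whose first node is at most $m$ receive the first pattern. Every other block chooses its pattern by an independent fair coin. Call the first two nodes of each block *active*, and give an active node the sign $z_i=1$ or $-1$ according as $g_i=1$ or $2$.

**First pair.** Let $f=(1,-1,0,\dots,0)^\top$, and for $\delta\in[0,1]$ put
$$B^{(\delta)}=\tfrac14(\mathbf 1\mathbf 1^\top+I)-\tfrac{1-\delta}8ff^\top .$$
Under $\mathbb P_\delta$, layer $l$ uses $B^{(\delta)}$, layer $l'$ uses $B^{(0)}$, and all other layers use $B^{(1)}$. Assumption 2 holds because $(L-2)/16\ge L/32$. Under $B^{(\delta)}$, two active nodes are joined with probability $\theta_i\theta_j(3+\delta z_iz_j)/8$. No other edge probability depends on $\delta$ or $z$. The traces of $M_l$ under $\mathbb P_\delta$ and $\mathbb P_0$ differ by at least $\delta S_2/(8K)$.

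Reveal the data one entry at a time, leaving the active pairs of layer $l$ until last. All earlier entries have the same joint law under both mixtures. Given the past, an active pair $(i,j)$ of layer $l$ has success probability $q=3\theta_i\theta_j/8$ under $\mathbb P_0$. Under $\mathbb P_\delta$, it has success probability $q+\delta\theta_i\theta_j\pi_{ij}/8$, where $\pi_{ij}=\mathbb E_\delta(z_iz_j\mid\text{past})$. The chain rule and the bound ${\rm KL}({\rm Ber}(p)\|{\rm Ber}(q))\le(p-q)^2/\{q(1-q)\}$ give
$${\rm KL}(\mathbb P_\delta\|\mathbb P_0)\le\frac{\delta^2}{15}\sum_{i<j\ \rm active}\theta_i\theta_j\,\mathbb E_\delta\pi_{ij}^2.\tag{A5}$$

**Percolation.** In any layer, an entry between active nodes has conditional mean $p+p'1\{z_i=z_j\}$, where $p'\le\theta_i\theta_j/4$. Generate it as follows. With probability $p'$, declare it *open* and set it to $1\{z_i=z_j\}$. Otherwise, draw it from Bernoulli$(p/(1-p'))$.

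Form a graph with one vertex for each random block and a single vertex $0$ for all the fixed blocks. Join two vertices if some entry between them is open. Condition on the set of open entries and on all the data. Flipping all coins in a component not containing $0$ preserves the conditional law. Thus $z_iz_j$ has conditional mean zero unless the vertices $u\ni i$ and $v\ni j$ are connected. By Jensen's inequality, $\mathbb E_\delta\pi_{ij}^2\le\mathbb P(u\leftrightarrow v)$.

Let $\vartheta_u$ be the $\theta$-weight of the active nodes of $u$. Then $\vartheta_0\le2\overline T$ and $\sum_{u\ne0}\vartheta_u^2\le2/L$. The edges of the graph are independent, with probabilities at most $L\vartheta_u\vartheta_v/4$. The expected number of self-avoiding paths from $u$ to $v$ that do not have $0$ as an interior vertex is at most
$$\frac{L\vartheta_u\vartheta_v}4\sum_{j\ge0}\Big(\frac L4\sum_{x\ne0}\vartheta_x^2\Big)^j\le\frac{L\vartheta_u\vartheta_v}2 .$$
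Put $\omega_0=1$ and $\omega_u=L\vartheta_u\vartheta_0/2$ for $u\neq0$. Splitting a path at $0$ if it visits $0$, we obtain
$$\mathbb P(u\leftrightarrow v)\le\omega_u\omega_v+1\{u,v\ne0\}\big(L\vartheta_u\vartheta_v/2+1\{u=v\}\big).$$
Since $\sum_u\vartheta_u\omega_u\le2\vartheta_0$, it follows that
$$\sum_{u,v}\vartheta_u\vartheta_v\,\mathbb P(u\leftrightarrow v)\le16\overline T^2+4/L .$$
Hence (A5) is at most $\delta^2(\overline T^2+1)$, which is at most $1/8$ for $\delta=1/(4\max\{1,\overline T\})$. As $M_l=M_{l'}$ under $\mathbb P_0$, this proves (b). It also gives the lower bound $cS_2/\max\{1,\overline T\}$ for estimation, which proves (a) when $\overline T\le1$.

**Second pair.** Suppose that $\overline T>1$. Then $LS_2>1$, so $LS_1S_3\ge LS_2^2\ge\rho$. Hence $t=\frac14\{\rho/(LS_1S_3)\}^{1/2}\le\frac14$. Fix one block labelling. Compare the model with parameters $\psi$ and $B_h=B^{(1)}$ to the model with
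$$\psi_i'=\psi_i(1-t\psi_i)/(1-t),\qquad B_h'=(1-t)^2B^{(1)}.$$
The vector $\psi'$ is nonincreasing, its first $K$ entries equal one, and $\psi\le\psi'\le2\psi$. Also $\lambda_{\min}(B_h'^2)\ge1/64$. Both models therefore lie in $\mathcal P(\psi^\circ)$.

We have $Q'_{h,ij}=Q_{h,ij}(1-t\psi_i)(1-t\psi_j)$ and $Q_{h,ij}\le\theta_i\theta_j/2$. The divergence is thus at most
$$2Lt^2\sum_{i<j}\theta_i\theta_j(\psi_i^2+\psi_j^2)\le2Lt^2S_1S_3/\rho=1/8 .$$
The traces differ by at least $\frac t2\sum_i\theta_i^2\psi_i=\frac18\{S_3/(LS_1)\}^{1/2}$. Taking the larger of the two lower bounds proves (a). ∎

#### Proof of Theorem 2

We keep the conditioning of Section A.1. By Lemma 1, outside an event of arbitrarily small probability we may also take $\sum_iw_i^2\theta_i^3/T$ to be bounded. Put $\nu=\{S_3/(LS_1)\}^{1/2}/S_2$. Then $\nu^2\le1/(LS_1S_2)\to0$.

**Unmixing.** Let $\Lambda_k=\sum_iw_iW_{ik}X_iX_i^\top$ and $\Lambda=\sum_k\Lambda_k$. These matrices are diagonal. By Lemmas 1(ii) and 2, the diagonal entries of $\Lambda$ are of order $T$. Moreover, the $k$th diagonal entry of $\Lambda_k\Lambda^{-1}$ is at least $3/4$, and the others lie in $[0,1/4]$. Lemma 4(ii) gives $N_k=F\Lambda_kF'^\top+O_P(\varepsilon T)$, and so
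$$F^{-1}N_kN^{-1}F=\Lambda_k\Lambda^{-1}+O_P(\varepsilon).$$
By Gershgorin's theorem, whp the eigenvalue of largest modulus is simple and real, and lies within $o_P(1)$ of the $k$th diagonal entry. The eigenvector equation shows that all other coordinates of its unit eigenvector are $O_P(\varepsilon)$.

Let $\tau$ be diagonal, with $\tau_k\in[c,C]$ the norm of the $k$th column of $F$. Since $F$ is nonnegative, the sign rule gives $R=F\tau^{-1}+O_P(\varepsilon)$. Write $b=b^{(4)}$. Applying Lemma 4(i) to the columns of $W$ yields
$$\hat H=\tau H+O_P(\varepsilon T),\qquad\hat b_k=LS_1(b_k/\tau_k)\{1+O_P(\varepsilon)\}.\tag{A6}$$

**Non-hubs.** Apply Lemma 4(ii) with $v_i=1\{i\notin\mathcal H\}$. By Lemma 1(iii), its right side is $O(\varepsilon^2S_2^2+S_2\log n/(LT)^2)=O(\varepsilon^2S_2^2)$. Therefore
$$\frac1{LS_1}\sum_{i\notin\mathcal H}\hat X_{ik}D_i=\tau_kb_k\sum_{i\in\mathcal G_k\setminus\mathcal H}\theta_i^2+O_P(\varepsilon S_2).\tag{A7}$$

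**Hubs.** Let $\mathcal E=\{i\in\mathcal H:\|Y_i-FX_i\|_2>c_1\theta_i\}$. If $c_1$ is small, depending only on $K$ and $c_0$, then whp $\hat g_i=g_i$ on all of $\mathcal H\setminus\mathcal E$. The set $\mathcal E$ is independent of $D$, so Lemma 4(iii) gives
$$(LS_1)^{-2}\,\mathbb E\sum_{i\in\mathcal E}D_i(D_i-1)=O(\varepsilon S_2).$$
Every edge at $i$ has probability at most $\rho^{1/2}\theta_i$. With (A1), this gives $\mathbb ED_i(D_i-1)=(LS_1\theta_ib_{g_i})^2\{1+O(\varepsilon)\}$. By Lemma 5, the variance of $(LS_1)^{-2}\sum_{\mathcal G_k\cap\mathcal H}D_i(D_i-1)$ is at most
$$8S_3/(LS_1)+4S_2/(LS_1)^2=O((\nu^2+\varepsilon^2)S_2^2).$$
It follows that
$$\frac1{(LS_1)^2}\sum_{i\in\mathcal H:\,\hat g_i=k}D_i(D_i-1)=b_k^2\sum_{i\in\mathcal G_k\cap\mathcal H}\theta_i^2+O_P((\varepsilon+\nu)S_2).\tag{A8}$$

Since $\Omega_{kk}\asymp S_2$, equations (A6)–(A8) give $\hat\Omega_{kk}=\tau_k^2\Omega_{kk}\{1+O_P(\varepsilon+\nu)\}$. The unknown factors $\tau_k$ cancel in $\hat\Gamma$, so that
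$$\hat\Gamma=\{I+O_P(\varepsilon+\nu)\}\Gamma,\qquad\Gamma=\Omega^{-1/2}H .$$
The singular values of $\Gamma$ are of order $T/S_2^{1/2}$, and $\mathbb EW^\top A_lW=\Gamma^\top M_l\Gamma+O(\rho^{1/2}T)$. Thus
$$\hat\Gamma^\top(\hat M_l-M_l)\hat\Gamma=W^\top(A_l-\mathbb EA_l)W+O_P((\varepsilon+\nu)T^2).\tag{A9}$$

**Part (a):** The first term on the right of (A9) is $O_P(T)$. Hence $\|\hat M_l-M_l\|_F=O_P(S_2/T+\nu S_2)$. Now use $T\ge c\underline T_a$.

**Part (b):** The extra conditions and $T\le C\overline T$ make the remainder in (A9) $o_P(T)$. We have $(W^\top A_lW)_{st}=(1+1\{s=t\})e^l_{st}$. The counts $e^l_{st}$, $s\le t$, are sums over disjoint sets of independent Bernoulli variables. Their means are of order $T^2$, and their variances are asymptotic to their means because $\rho\to0$. The Lindeberg–Feller theorem and Slutsky's lemma give the claim.

**Part (c):** If $M_l=M_{l'}$, then $Q_l=Q_{l'}$. Given $W$ and $A_l+A_{l'}$, the difference $e^l_{st}-e^{l'}_{st}$ is a sum of at most $e^l_{st}+e^{l'}_{st}$ independent fair signs. So $\mathbb E\chi\le K(K+1)/2$ for every $W$, and Markov's inequality gives the level. Under the alternative, the denominators in $\chi$ are $O_P(T^2)$, while
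$$\|W^\top(A_l-A_{l'})W\|_F\ge cT^2\|M_l-M_{l'}\|_F/S_2-O_P(T).$$
Hence $\chi\to\infty$ in probability.

Step 2 entered only through the conclusion of Lemma 2, so Lemma 3 gives the final assertion. ∎

#### Proof of Corollary 2

Put $\gamma=1/(\beta-1)\in(1/2,1)$. Uniformly in $m\in[n]$,
$$\|\theta\|_{(m)}\asymp\rho^{1/2}m^{1-\gamma},\qquad\sum_{i>m}\theta_i^2\lesssim\rho m^{1-2\gamma},\qquad S_2\asymp\rho,\qquad S_3\asymp\rho^{3/2}.$$
Let $m_*=\min\{n,(L\rho)^{1/(2\gamma-1)}\}$, so that $t_*=\rho^{1/2}m_*^{1-\gamma}$. For a large constant $C$, the choice $m=\min\{n,\lceil Cm_*\rceil\}$ is admissible in $\overline T$. Hence $\overline T\lesssim1+t_*$, and Theorem 1 gives (a).

If $t_*\to\infty$, then $m_*\to\infty$ and $L\to\infty$. For a small constant $c$, the choice $m=\lfloor cm_*\rfloor$ is admissible in $\underline T_a$. So $\overline T\lesssim t_*\lesssim\underline T_a$, and (2) holds. Theorems 1 and 2 give the rate $r(t_*)$ and the separation $S_2/t_*$, which have the stated orders. ∎

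### A.3 Auxiliary lemmas

**Lemma 5.** *Let $d$ be the vector of degrees summed over a set of layers, and let $\mu=\mathbb Ed$. For every $\mathcal S\subseteq[n]$,*
$${\rm Var}\,\|d-\mu\|_2^2\le2\|\mu\|_1+4\|\mu\|_2^2,\qquad{\rm Var}\sum_{i\in\mathcal S}d_i(d_i-1)\le8\|\mu\|_3^3+4\|\mu\|_2^2 .$$

*Proof.* Index the edge variables of these layers by $e$, with means $q_e$ and centred versions $\bar A_e$. Let $n_{ef}\le2$ count the common endpoints of $e$ and $f$ in $\mathcal S$. The sum $\sum_{e\ne f}n_{ef}\bar A_e\bar A_f$ has variance at most $4\sum_{e,f}n_{ef}q_eq_f\le4\|\mu\|_2^2$, and it is uncorrelated with every function of a single edge.

The first statistic is this sum for $\mathcal S=[n]$ plus $2\sum_e\bar A_e^2$, whose variance is at most $2\|\mu\|_1$. The second statistic, after centring, is this sum plus $2\sum_e\bar A_e\sum_{f\ne e}n_{ef}q_f$. The latter has variance at most $4\sum_eq_e(\sum_{i\in e}\mu_i)^2\le8\|\mu\|_3^3$. ∎

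**Lemma 6** (Grothendieck's inequality; see Guédon and Vershynin, 2016). *For every real matrix $E$ and all vectors $u_i,v_j$ in the unit ball of a Euclidean space,*
$$\Big|\sum_{i,j}E_{ij}\langle u_i,v_j\rangle\Big|\le2\max_{\|x\|_\infty,\|y\|_\infty\le1}|x^\top Ey| .$$
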